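# Sharp Resolution Bounds for Harmonic Pseudo-Localization of Planar Swarms

Claude

*Autonomous unpublished manuscript*

**Key words.** Pseudo-localization, harmonic maps, Tutte embeddings, crowding, distributed algorithms

**AMS subject classifications.** 31A05, 35B50, 58E20, 68U05, 93A16

**Abstract.** A planar swarm without position sensing can compute position identifiers by labelling its boundary with points of the unit circle and extending the labels harmonically. These identifiers are known to be distinct. We ask how far apart they are, and give an answer that does not depend on the shape of the swarm. Suppose that the swarm fills a Jordan domain with rectifiable boundary, and that the normalized density of boundary agents is at least $1/L$. Then points at inner distance $\delta$ receive identifiers at least $8\delta^2/L^2$ apart, and for $\delta\le L/8$ the exact worst case is $1-\cos(2\pi\delta/L)$. At small scales, no labelling by a convex curve in the unit disk improves the worst case of the uniform labelling by more than a factor $2+o(1)$. When lifted to the unit hemisphere, the identifiers determine positions with Lipschitz constant $3L/2\pi$. The separation and Lipschitz bounds hold, with the same constants, for finite triangulated swarms whose positive averaging weights reproduce linear functions, and there the factor $3$ is optimal. In the continuum we also prove a sharp lower bound on the Jacobian. Explicit stopping times follow in both settings.

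## 1. Introduction

Agents in a large swarm often have to act according to where they are without being able to measure it. One remedy is to compute virtual coordinates by local averaging, as was done for routing in [18]. In [15], Krishnan and Martínez base a density control law on such a procedure, which they call pseudo-localization. The boundary agents place themselves on the unit circle according to their cumulative distribution, and the interior agents run a heat flow that converges to the harmonic extension $\Psi$ of these values. Each agent then reads its set-point from the function $p^*=\rho^*\circ\Psi^{-1}$, where $\rho^*$ is the desired density.

This is consistent because $\Psi$ is injective. However, an agent stops after finitely many steps and stores finitely many digits, so it needs a modulus of continuity for $\Psi^{-1}$. The robustness analysis in [15] is qualitative and assumes that $p^*$ is Lipschitz. There is reason to expect a poor modulus, because conformal coordinates suffer from crowding: on an elongated domain, distant points can have exponentially close images [7].

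Several quantitative forms of injectivity are available for harmonic maps. In [1], Alessandrini and Nesi bound the Jacobian from below, also for variable conductivities, with a constant that depends on the $C^{1,\alpha}$ character of the domain and of the data. In [12], the least singular value of a normalized harmonic self-map of the disk is bounded in terms of its dilatation at the origin. A sharp upper bound on the Jacobian in terms of the conformal radius appears in [20]. For graphs, injectivity is the theorem of Tutte [19] and Floater [10]. The resulting drawings can have exponentially small resolution [9], and tight exponential bounds for triangular outer faces are proved in [6]. If harmonicity is dropped, a Lipschitz Jordan curve has a Lipschitz filling by a hemisphere [5] and a Lipschitz homeomorphic extension to the disk [14]. These existence results give no information on the map that the swarm computes.

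The main contribution of this paper is to show that pseudo-localization has no exponential crowding on any rectifiable Jordan domain. We determine its exact worst-case resolution at distances up to $L/8$, and show that the circle with uniform labels is, asymptotically and within a factor of two, the best boundary rule. We then prove a Lipschitz bound on the hemisphere and a sharp Jacobian inequality. To our knowledge, these are the first such estimates that require no control of the boundary beyond its length and the density of its labels. The separation and hemisphere bounds also hold for finite triangulated swarms with weights that reproduce linear functions, with no dependence on the number of agents, the triangle shapes or the smallest weight. The disk-graph discretization of [15] is covered only through its continuum limit.

Section 2 collects the known results that we use, and Section 3 states the problem. Section 4 treats the separation of identifiers, and Section 5 the differential estimates. Section 6 derives stopping times and message lengths, and Section 7 concludes.

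## 2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb D$ for the open unit disk. The mean of a $2\pi$-periodic function is $\langle\cdot\rangle$. Throughout, $M$ is a bounded Jordan domain with area $|M|$ and rectifiable boundary of length $\ell$.

The inner distance $d(x,y)\ge|x-y|$ is the least length of a path in $\bar M$ from $x$ to $y$. It is continuous on $\bar M\times\bar M$. Indeed, if a short segment leaves $\bar M$, the part between its first and last boundary points can be replaced by a short boundary arc.

**Lemma 2.1** ***(Convexity of the inner distance [3]).*** *The space $(\bar M,d)$ is CAT(0). In particular, $d$ is convex and Lipschitz on $U\times V$ for all convex sets $U,V\subset\bar M$.*

**Lemma 2.2** ***(Radó–Kneser–Choquet [8]).*** *The harmonic extension of a homeomorphism $\partial M\to\partial\mathbb D$ is a homeomorphism $\bar M\to\bar{\mathbb D}$ whose Jacobian does not vanish in $M$.*

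**Lemma 2.3** ***(Tutte–Floater [10, 19]).*** *Consider a triangulated simple polygon. Send its boundary vertices, in cyclic order, to distinct points of $\partial\mathbb D$. Require the image of each interior vertex to be a prescribed average, with positive weights, of the images of its neighbors. This linear system is nonsingular, and the piecewise affine extension of its solution is a homeomorphism onto the convex hull of the boundary images.*

**Lemma 2.4** ***(Conformal maps onto rectifiable domains [16]).*** *A conformal map $f$ of $\mathbb D$ onto $M$ extends to a homeomorphism of the closures, and $f'$ belongs to the Hardy space $H^1$. Boundary arc length is $|f'(e^{it})|\,dt$, and $\langle\log|f'(e^{it})|\rangle\ge\log|f'(0)|$.*

If $f(0)=x$, then $\operatorname{rad}(x)=|f'(0)|\ge\operatorname{dist}(x,\partial M)$ is the conformal radius of $M$ at $x$.

## 3. Problem description and conceptual approach

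The boundary labels are described by a counterclockwise, $2\pi$-periodic parametrization $\gamma:\mathbb R\to\partial M$ that is one-to-one on $[0,2\pi)$. An agent at $\gamma(\theta)$ has the label $e^{i\theta}$. The following assumption is in force unless another boundary rule is specified.

**Assumption 3.1** ***(Boundary density).*** The map $\gamma$ is Lipschitz with constant $L/2\pi$.

In [15], $\theta/2\pi$ is the cumulative distribution of a normalized boundary density $q$, and the assumption says that $q\ge1/L$. (The target disk there differs from ours by an isometry.) We always have $L\ge\ell$. The labelling is *uniform* if $\gamma$ has constant speed, and we then take $L=\ell$.

We consider two models. Each has a set $B$ of *anchors*, on which $\Psi(\gamma(\theta))=e^{i\theta}$.

In the *continuum model*, $B=\partial M$ and $\Psi$ is harmonic in $M$.

In the *finite model*, $\bar M$ is a triangulated simple polygon whose vertices $x_i$ are the agents, and $B$ is the set of boundary vertices. Each interior agent satisfies $\Psi(x_i)=\sum_jw_{ij}\Psi(x_j)$, where $j$ runs over its neighbors. The map $\Psi$ is affine on each triangle.

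**Assumption 3.2** ***(Linear precision).*** In the finite model, $w_{ij}>0$, $\sum_jw_{ij}=1$ and $\sum_jw_{ij}x_j=x_i$ for every interior agent $i$.

Plain averaging on the triangular lattice satisfies this assumption. On an arbitrary triangulation, so do the mean value weights [11], which require only local distances.

In both models $\Psi$ has an inverse $\Phi$, and our problem is to bound $d(x,y)$ in terms of $\Psi(x)$, $\Psi(y)$ and $L$ alone. The idea is that the true position, although unknown to the agents, obeys the same averaging rule as $\Psi$. Every linear combination of the two therefore satisfies a maximum principle, so the components of $\Phi$ are saddle functions in the sense of Radó [17]. We combine this with the curvature of the circle and a doubling of variables in the spirit of Ishii and Lions [13]. No Harnack inequality is used, which is why the constants do not depend on the shape.

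In Sections 4 and 5, proofs under Assumption 3.1 are written for $L=2\pi$, so that $\gamma$ is $1$-Lipschitz. The general case follows by scaling $M$.

## 4. Separation of identifiers

### 4.1. A maximum principle

In both models, every point of $\bar M\setminus B$ has small convex neighborhoods relative to $\bar M$, namely disks or half-disks. We will use the fact that a convex Lipschitz function on a convex set has a subgradient at every point.

**Lemma 4.1** ***(Maximum principle).*** *Let $g:\bar M\to\mathbb R$ be continuous, and convex and Lipschitz on each convex subset of $\bar M$. Let $c\in\mathbb R^2$ and let $C\subset\bar M$ be compact and nonempty. In either model, the maximum of $g+c\cdot\Psi$ over $C$ is attained on $B\cap C$ or on the boundary of $C$ relative to $\bar M$.*

*Proof.* First, a function $f(z)=a\cdot z+c\cdot\Psi(z)$ has no strict local maximum outside $B$. In the continuum model, this is because $f$ is harmonic. In the finite model, a point that is not a vertex lies inside a segment on which $f$ is affine. At an interior vertex, Assumption 3.2 gives
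$$\sum_jw_{ij}f\big(x_i+t(x_j-x_i)\big)=f(x_i),\qquad 0\le t\le1 .$$

Suppose that the lemma fails. For small $\varepsilon>0$, the function $g+\varepsilon|z|^2+c\cdot\Psi$ then attains its maximum over $C$ at a relative interior point $x\notin B$. Let $a$ be a subgradient of $g+\varepsilon|z|^2$ at $x$, on a convex neighborhood. By strong convexity,
$$a\cdot(z-x)+c\cdot(\Psi(z)-\Psi(x))\le-\varepsilon|z-x|^2$$
near $x$. This is a strict local maximum of the kind just excluded. ∎

### 4.2. The two-point estimate

**Theorem 4.2** ***(Separation).*** *In either model, under Assumptions 3.1 and 3.2, all $x,y\in\bar M$ satisfy*
$$|\Psi(x)-\Psi(y)|\ \ge\ \frac{8\,d(x,y)^2}{L^2}.\tag{4.1}$$
*Moreover, if $0<\delta\le L/8$ and $d(x,y)\ge\delta$, then*
$$|\Psi(x)-\Psi(y)|\ \ge\ 1-\cos\frac{2\pi\delta}{L}.\tag{4.2}$$

*Proof.* Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\varphi(t)\le1-\cos t$ on $[0,\pi]$. Put $G(x,y)=\varphi(d(x,y))$. We prove that
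$$G(x,y)\le|\Psi(x)-\Psi(y)|.\tag{4.3}$$

The choice $\varphi(t)=2t^2/\pi^2$ then gives (4.1). For (4.2), take $\varphi=1-\cos t$ on $[0,\pi/4]$ and continue it by its tangent line. This line lies below $1-\cos t$ on $[\pi/4,\pi/2]$ by convexity. It does so on $[\pi/2,\pi]$ by concavity, since its value at $\pi$ is $1+(3\pi/4-1)/\sqrt2<2$.

*Step 1: one point is an anchor.* Let $y,z\in B$, and let $t\in[0,\pi]$ be the angle between their labels. Then $d(z,y)\le t$, so
$$G(z,y)+\Psi(y)\cdot\Psi(z)\le\varphi(t)+\cos t\le1 .$$
By Lemmas 2.1 and 4.1, with $C=\bar M$, the left side is at most $1$ for all $z\in\bar M$. Hence
$$G(z,y)\le\Psi(y)\cdot(\Psi(y)-\Psi(z))\le|\Psi(y)-\Psi(z)|.$$

*Step 2: linearization at a worst pair.* Suppose that (4.3) fails. For small $\varepsilon>0$, the function
$$G(x,y)+\varepsilon(|x|^2+|y|^2)-|\Psi(x)-\Psi(y)|$$
attains its maximum at a pair $(x,y)$ that violates (4.3). By Step 1, $x,y\notin B$. Also $x\ne y$, and so $\Psi(x)\ne\Psi(y)$.

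Let $e$ be the unit vector in the direction of $\Psi(x)-\Psi(y)$, and set
$$u=e\cdot\Psi,\qquad v=e^\perp\cdot(\Psi-\Psi(x)).$$
Thus $v(x)=v(y)=0$. Let $U$ and $V$ be the intersections of $\bar M$ with the closed balls of radius $r$ about $x$ and $y$. Choose $r$ so small that both sets are convex and disjoint from $B$, and $\min_Uu>\max_Vu$. Let $(a,b)$ be a subgradient at $(x,y)$ of the strongly convex function $G(x',y')+\varepsilon(|x'|^2+|y'|^2)$ on $U\times V$. Define
$$f(x')=a\cdot(x'-x)-u(x')+u(x),\qquad g(y')=b\cdot(y'-y)+u(y')-u(y).$$
If $x'\in U$, $y'\in V$ and $v(x')=v(y')$, then $|\Psi(x')-\Psi(y')|=u(x')-u(y')$. For such pairs, maximality gives
$$f(x')+g(y')\le-\varepsilon\big(|x'-x|^2+|y'-y|^2\big).\tag{4.4}$$

*Step 3: moving both points.* We claim that for every sufficiently small $\eta>0$ there are $x_\pm\in U$ with
$$v(x_\pm)=\pm\eta,\qquad f(x_+)+f(x_-)\ge0 .$$
Put $c_0=\varepsilon r^2/3$ and $C=\{x'\in U:|v(x')|\le\eta\}$. Taking $y'=y$ in (4.4) shows that $f(x')\le-\varepsilon|x'-x|^2$ on $U\cap\{v=0\}$. By compactness, for small $\eta$ we have $f<c_0$ on $C$, and $f<-2c_0$ on $C\cap\{|x'-x|=r\}$.

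Let $|c|\le c_0$. The function $f+cv/\eta$ vanishes at $x$ and is negative on $C\cap\{|x'-x|=r\}$. By Lemma 4.1, it is nonnegative at some point of $C$ where $|v|=\eta$. Therefore $[-c_0,c_0]$ is the union of its two closed subsets
$$E_\pm=\{c:\ f(x')\pm c\ge0\text{ for some }x'\in C\text{ with }v(x')=\pm\eta\}.$$
Since $f<c_0$, we have $-c_0\notin E_+$ and $c_0\notin E_-$. Both sets are thus nonempty, and by connectedness they intersect. A common value of $c$ proves the claim.

The same argument gives $y_\pm\in V$ with $v(y_\pm)=\pm\eta$ and $g(y_+)+g(y_-)\ge0$. Add (4.4) for the pairs $(x_+,y_+)$ and $(x_-,y_-)$. The left side is nonnegative, while the right side is negative because $x_\pm\ne x$. This contradiction proves (4.3). ∎

### 4.3. Optimality

**Proposition 4.3** ***(Exact worst case).*** *For every $0<\delta<L/2$, there are uniformly labelled rectangles of perimeter $L$, with points at distance $\delta$, for which $|\Psi(x)-\Psi(y)|$ in the continuum model is arbitrarily close to $1-\cos(2\pi\delta/L)$. Hence (4.2) is sharp for each $\delta\le L/8$, and the constant $8$ in (4.1) is sharp.*

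*Proof.* Take $M=(0,\pi-h)\times(-h/2,h/2)$, with coordinates $(s,t)$ and $\gamma(0)=(0,0)$. For $|\theta|\le\pi$, the first coordinate of $\gamma(\theta)$ differs from $|\theta|$ by at most $h$. So the harmonic function $\operatorname{Re}\Psi-\cos s\cosh t$ is $O(h)$ on $\partial M$, and hence on $\bar M$. By symmetry, $\operatorname{Im}\Psi(s,0)=0$. It follows that $|\Psi(\delta,0)-\Psi(0,0)|\to1-\cos\delta$ as $h\to0$. Letting $\delta\to\pi$ gives the last assertion. ∎

One might hope to avoid the quadratic loss by adapting the labels, or the target curve, to the domain. The next result rules this out.

**Theorem 4.4** ***(All convex boundary rules lose a square).*** *Let $n\ge9$ be an integer, $0<\delta<\ell/2n$ and $\varepsilon>0$. There is a polygon $M$ of perimeter $\ell$ with the following property. For every homeomorphism $\xi$ of $\partial M$ onto a convex curve in $\bar{\mathbb D}$, with harmonic extension $\Psi$, there are $x,y\in\bar M$ such that*
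$$|x-y|\ge\delta,\qquad|\Psi(x)-\Psi(y)|\le\pi^2/n^2+\varepsilon .$$

As $\delta\uparrow\ell/2n$, the uniform labelling guarantees $1-\cos(\pi/n)\sim\pi^2/2n^2$ by (4.2). It is therefore optimal at small scales up to a factor $2+o(1)$.

*Proof.* Let $\bar M$ be the comb with base $[0,(2n-1)h]\times[-h,0]$ and teeth $[2jh,(2j+1)h]\times[0,b]$, for $0\le j<n$. With $b=\ell/2n-2h$, its perimeter is $\ell$, and $b>\delta$ for small $h$.

The three free sides of the teeth are mapped by $\xi$ to $n$ disjoint arcs. The convex curve has length at most $2\pi$ and total turning $2\pi$. So one of the arcs has length $c$ and turning $\tau$ with $c+\tau\le4\pi/n<\pi/2$. Use coordinates parallel and normal to its chord. The parallel coordinate is monotone along the arc, and the normal coordinate ranges over an interval $[0,H]$.

If $H>0$, the arc meets its chord at angles $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=\tau$, and
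$$c\ \ge\ \frac H{\sin\alpha_1}+\frac H{\sin\alpha_2}\ \ge\ \frac{4H}{\tau}.$$
In all cases, $H\le c\tau/4\le\pi^2/n^2$.

Let $x$ be the midpoint of the top of this tooth, and let $S$ be the horizontal cross-section at distance $\delta$ below it. The parallel coordinate of $\Psi(x)$ lies between those of the images of the endpoints of $S$. Hence it equals that of $\Psi(y)$ for some $y\in S$.

Let $\omega$ be the supremum over $S$ of the harmonic measure, relative to the tooth, of its bottom side. Since $\Psi$ takes values in $\bar{\mathbb D}$, the normal coordinate of $\Psi(y)$ lies in $[-2\omega,H+2\omega]$. Thus $|\Psi(x)-\Psi(y)|\le H+2\omega$. Finally, $\omega$ does not depend on $\xi$ and tends to $0$ with $h$. ∎

## 5. Differential estimates

### 5.1. Lipschitz recovery from the hemisphere

In one dimension, position is a Lipschitz function of the cumulative distribution whenever the density is bounded below. This property survives in two dimensions if the identifiers are compared in a different metric. For $\zeta,\zeta'\in\bar{\mathbb D}$, let $\sigma(\zeta,\zeta')$ be the angle between the unit vectors $(\zeta,\sqrt{1-|\zeta|^2})$ and $(\zeta',\sqrt{1-|\zeta'|^2})$. Its length element is
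$$d\sigma^2=|d\zeta|^2+\frac{(\zeta\cdot d\zeta)^2}{1-|\zeta|^2}=d\zeta^\top(I-\zeta\zeta^\top)^{-1}d\zeta.\tag{5.1}$$

We call $x$ *regular* if it lies in $M$ (continuum model) or inside a triangle (finite model). The first lemma is classical in the continuum [17], and we include its proof for both models.

**Lemma 5.1** ***(Two sign changes).*** *Let $g(z)=a_0+a\cdot z+c\cdot\Psi(z)$. Suppose that $g(\gamma(\theta))=G(\theta)$ at the anchors, where $G$ is continuous and $2\pi$-periodic, has exactly two zeros per period, and takes both signs. Then $g$ and $\nabla g$ do not vanish together at a regular point.*

*Proof.* Suppose that they both vanish at $x$.

In the continuum model, every component of $\{g>0\}\cap M$ accumulates on the open boundary arc where $G>0$, by the maximum principle. That arc has a connected neighborhood in $M$ on which $g>0$. So $\{g>0\}\cap M$ is connected, and likewise $\{g<0\}\cap M$. Near $x$, the nonconstant harmonic function $g$ has at least four sectors of alternating sign. Joining two positive sectors gives a Jordan curve in $\{g>0\}\cup\{x\}$ that separates two negative sectors, a contradiction.

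In the finite model, $g$ vanishes on a triangle. Choose an affine function $\lambda$ such that $\lambda(e^{i\theta})$ has the same zeros and signs as $G(\theta)$. Then there are numbers $W_i>0$ with $g(x_i)=W_i\lambda(\Psi(x_i))$ at the anchors. Extend $W$ to the interior agents by $W_i=\sum_jw_{ij}W_j$, which keeps it positive.

The weights $w'_{ij}=w_{ij}W_j/W_i$ are positive and sum to one. Let $\Psi'$ be the map of Lemma 2.3 with these weights and the same anchor values as $\Psi$. Both $g(x_i)/W_i$ and $\lambda(\Psi'(x_i))$ solve the averaging equations for $w'$ with the same boundary values, so they coincide. Thus $\Psi'$ maps a triangle into the line $\{\lambda=0\}$, contradicting Lemma 2.3. ∎

**Lemma 5.2** ***(A trigonometric bound).*** *Let $0<\alpha<\beta<\pi/2$ with $\sin\beta=3\sin\alpha$. For $t\in[0,\pi]$,*
$$\min\{t+\alpha,\pi\}\sin\alpha\ \le\ \cos\alpha-\tfrac13(2\cos\beta+\cos t).$$

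*Proof.* The right side increases with $t$. It therefore suffices to show that
$$P(t)=3\cos\alpha-2\cos\beta-\cos t-(t+\alpha)\sin\beta$$
is nonnegative on $[0,\pi-\alpha]$. Since $P'=\sin t-\sin\beta$, the minimum is at $\beta$ or at $\pi-\alpha$.

Put $\mu=(\alpha+\beta)/2$. The identity $\cos\alpha-\cos\beta=(\sin\beta-\sin\alpha)\tan\mu$ gives $P(\beta)=2(\tan\mu-\mu)\sin\beta\ge0$. Since $\sin\alpha\le1/3$,
$$P(\pi-\alpha)=4\cos\alpha-2\cos\beta-\pi\sin\beta\ \ge\ \sqrt{128/9}-\sqrt{4+\pi^2}>0.\qquad∎$$

**Theorem 5.3** ***(Hemisphere bound).*** *In either model, under Assumptions 3.1 and 3.2,*
$$d(x,y)\ \le\ \frac{3L}{2\pi}\,\sigma\big(\Psi(x),\Psi(y)\big)\qquad\text{for all }x,y\in\bar M .$$
*In the finite model, the factor $3$ cannot be lowered.*

*Proof.* *Step 1: a gradient bound.* Fix a regular point $x$ and a unit vector $e$, and let $u=e\cdot\Psi$. We show that
$$9|\nabla u(x)|^2\ge1-u(x)^2.\tag{5.2}$$
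After a shift of $\theta$, we have $u(\gamma(\theta))=\cos\theta$ at the anchors. Suppose that (5.2) fails. Since $\nabla u(x)\ne0$, there are $\alpha,\beta$ as in Lemma 5.2 with $|\nabla u(x)|=\sin\alpha$ and $|u(x)|<\cos\beta$. Define
$$g(z)=u(x)+\nabla u(x)\cdot(z-x)-u(z),$$
$$G(\theta)=u(x)+\nabla u(x)\cdot(\gamma(\theta)-x)-\cos\theta .$$
Then $g\circ\gamma=G$ at the anchors, and $G(\theta)+\cos\theta$ is Lipschitz with constant $\sin\alpha$.

Assume that $G(\theta_0)\ge0$ for some $|\theta_0|\le\alpha$. For $|\theta|\le\pi$, Lemma 5.2 gives
$$G(\theta)\ \ge\ \cos\alpha-\cos\theta-\min\{|\theta|+\alpha,\pi\}\sin\alpha\ \ge\ \tfrac23(\cos\beta-\cos\theta).$$
So $g\ge\frac23(\cos\beta-u)$ on $B$, and hence on $\bar M$ by Lemma 4.1. At $x$ this says that $u(x)\ge\cos\beta$, which is false.

Therefore $G<0$ on $[-\alpha,\alpha]$. The same argument for $-e$ gives $G>0$ on $[\pi-\alpha,\pi+\alpha]$. On the two remaining arcs $|\sin\theta|>\sin\alpha$, so $G$ is strictly monotone on each of them. Thus $G$ has exactly two zeros per period. Since $g(x)=0$ and $\nabla g(x)=0$, this contradicts Lemma 5.1.

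*Step 2: integration.* As $e$ is arbitrary, (5.2) says that $9\,D\Psi\,D\Psi^\top\ge I-\zeta\zeta^\top$, where $\zeta=\Psi(x)$. Inverting gives
$$D\Phi^\top D\Phi\le9(I-\zeta\zeta^\top)^{-1}.$$
By (5.1), $\Phi$ multiplies $\sigma$-lengths by at most $3$. For $x,y\in M$, apply this to the projection of the shortest great-circle arc between the lifts of $\Psi(x)$ and $\Psi(y)$. This proves the bound in the continuum model.

In the finite model, the differential inequality extends by continuity to the part of each closed image triangle that lies in $\mathbb D$. The projected arc may leave the polygon $\Psi(\bar M)$ finitely many times, but each excursion returns through the side by which it left. Replace each excursion by the corresponding segment of that side. On a side, $\Phi$ has Euclidean Lipschitz constant at most $\pi/2<3$, because $|\gamma(\theta)-\gamma(\theta')|\le\frac\pi2|e^{i\theta}-e^{i\theta'}|$. Since $|d\zeta|\le d\sigma$, the bound follows again. In both models it extends to $\bar M$ by continuity.

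*Step 3: sharpness.* For small $\varepsilon,s>0$, take the triangle with vertices $\varepsilon e^{i\varepsilon}$, $0$ and $s$, labelled by the angles $-\varepsilon$, $0$ and $s$. It admits a $1$-Lipschitz $\gamma$, and $\Phi$ is the restriction of an affine map. On the unit circle, the real part of this map has the form $A\sin\theta+A'(1-\cos\theta)$. As $\varepsilon\to0$,
$$A\to-1,\qquad A'\to\frac{s+\sin s}{1-\cos s}.$$
So the derivative of $\operatorname{Re}\Phi$ in the direction $ie^{is}$ tends to $(s+\sin s)\cot(s/2)-\cos s$, which tends to $3$ as $s\to0$. By (5.1), the $\sigma$-norm of the vector $ie^{is}$ tends to $1$ as $\zeta\to e^{is}$ inside the image triangle. Hence no smaller factor is valid. ∎

In view of (5.1), the quadratic loss of Section 4 is confined to radial displacements of identifiers near the unit circle.

### 5.2. A sharp Jacobian inequality

A swarm of density $\rho$ produces identifiers of density $\rho/\det D\Psi$, so the Jacobian measures crowding by area. We bound it by means of the next lemma. Its average over $h$ is the logarithmic Hardy–Littlewood–Sobolev inequality on the circle [2, 4], but we need it for each $h$ separately.

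**Lemma 5.4** ***(Mean logarithmic chords).*** *Let $\theta:\mathbb R\to\mathbb R$ be smooth, with $\theta'>0$ and $\theta(t+2\pi)=\theta(t)+2\pi$. For $0<h<2\pi$,*
$$\Big\langle\log\frac{|e^{i\theta(t+h)}-e^{i\theta(t)}|}{|e^{ih}-1|}\Big\rangle\ \ge\ S:=\langle\log\theta'\rangle .$$

*Proof.* Put $k(s,t)=\log|e^{i\theta(s)}-e^{i\theta(t)}|$ and $K(h)=\langle k(t+h,t)\rangle$. Direct differentiation gives $k_{st}=\theta'(s)\theta'(t)e^{-2k}$. The $t$-derivative of $k_s(t+h,t)$ has mean zero. Together with Jensen's inequality, this yields
$$K''=\langle k_{ss}\rangle=-\langle k_{st}\rangle\le-e^{2S-2K}.$$
The function $K_0(h)=\log|e^{ih}-1|$ satisfies $K_0''=-e^{-2K_0}$. Hence $Q=K-K_0-S$ satisfies
$$Q''\le e^{-2K_0}\big(1-e^{-2Q}\big).$$
Also $Q\to0$ at both ends of $(0,2\pi)$. At a negative minimum we would have $Q''<0$, which is impossible. So $Q\ge0$. ∎

**Theorem 5.5** ***(Jacobian bound).*** *In the continuum model, under Assumption 3.1,*
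$$\det D\Psi(x)\ \ge\ \Big(\frac{2\pi}{L}\Big)^3\operatorname{rad}(x)\qquad\text{for all }x\in M.$$
*Equality holds at the center of a uniformly labelled disk.*

This complements the upper bound $\det D\Psi(x)\le\operatorname{rad}(x)^{-2}$ of [20, Corollary 9.10].

*Proof.* First let $\theta$ be as in Lemma 5.4, and let $F$ be the harmonic extension to $\mathbb D$ of $e^{it}\mapsto e^{i\theta(t)}$. We show that
$$\det DF(0)\ge e^{3S}.\tag{5.3}$$
As in Choquet's proof of Lemma 2.2 (see [8]), we write the Jacobian as the integral of a nonnegative function. Set $E(t)=(1,\cos t,\sin t)^\top$ and $A(t_1,t_2,t_3)=\det(E(t_1),E(t_2),E(t_3))$, so that
$$|A|=\tfrac12\prod_{j<k}|e^{it_j}-e^{it_k}|.$$
Write $A_\theta=A(\theta(t_1),\theta(t_2),\theta(t_3))$. It has the sign of $A$, because $\theta$ preserves cyclic order.

The matrix $\langle E(\theta(t))E(t)^\top\rangle$ has first row $(1,0,0)$ and lower right block $\frac12DF(0)$. The integral Cauchy–Binet formula therefore gives
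$$\det DF(0)=\tfrac23\langle A_\theta A\rangle,$$
where the mean is taken over $(t_1,t_2,t_3)$. The case $\theta(t)=t$ shows that $\frac23A^2$ is a probability density. By Jensen's inequality,
$$\log\det DF(0)\ \ge\ \Big\langle\tfrac23A^2\log\frac{A_\theta}{A}\Big\rangle=\sum_{j<k}\Big\langle\tfrac23A^2\log\frac{|e^{i\theta(t_j)}-e^{i\theta(t_k)}|}{|e^{it_j}-e^{it_k}|}\Big\rangle .$$
The weight $A^2$ is invariant under a common shift of the three variables. Averaging over this shift first, Lemma 5.4 bounds each of the three terms below by $S$. This proves (5.3).

Now let $f$ map $\mathbb D$ conformally onto $M$, with $f(0)=x$. Define an increasing continuous function $\theta$ by $\gamma(\theta(t))=f(e^{it})$. Since $\gamma$ is $1$-Lipschitz, $d\theta\ge|f'(e^{it})|\,dt$ as measures.

Let $\chi_m$ be a smooth, positive, periodic approximate identity, and put $\theta_m(t)=t+((\theta-\mathrm{id})*\chi_m)(t)$. Then $\theta_m\to\theta$ uniformly, and $\theta_m'\ge|f'|*\chi_m>0$. By Jensen's inequality and Lemma 2.4,
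$$\langle\log\theta_m'\rangle\ge\langle\log|f'|\rangle\ge\log\operatorname{rad}(x).$$
Apply (5.3) to $\theta_m$ and let $m\to\infty$. We obtain
$$\operatorname{rad}(x)^2\det D\Psi(x)=\det D(\Psi\circ f)(0)\ge\operatorname{rad}(x)^3 .$$
For $M=\mathbb D$ and $\Psi=\mathrm{id}$, both sides equal $1$ at the origin. ∎

## 6. Finite-time and discrete implementation

### 6.1. Stopping the heat flow

In the second stage of the scheme in [15], the swarm is at rest on the target domain $M$ and runs $\partial_t\mathbf R=\Delta\mathbf R$, with $\mathbf R=\Psi$ on $\partial M$. Thus $\mathbf R(t)=\Psi+P_t(\mathbf R_0-\Psi)$, where $P_t$ is the Dirichlet heat semigroup. An agent at $x$ that stops at time $t$ acts as if it were at $\Phi(\mathbf R(t,x))$.

**Corollary 6.1** ***(Stopping time).*** *In the continuum model, under Assumption 3.1, let $|\mathbf R_0|\le1$, let $k\ge0$ be an integer, and let $t\ge k|M|/2\pi$. Then*
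$$d\big(x,\Phi(\mathbf R(t,x))\big)\le2^{-1-k/2}L\qquad\text{for all }x\in M.$$
*If $\rho^*$ is $\Lambda$-Lipschitz for $d$ and $p^*=\rho^*\circ\Phi$, then*
$$|p^*(\mathbf R(t,x))-\rho^*(x)|\le2^{-1-k/2}\Lambda L .$$

*Proof.* By the maximum principle, $|\mathbf R|\le1$. The Dirichlet heat kernel is at most $1/4\pi t$, so $P_t$ has norm at most $\min\{1,|M|/4\pi t\}$ on bounded functions. The semigroup property gives $|\mathbf R(t)-\Psi|\le2^{1-k}$. Now apply (4.1). ∎

The set-point error is thus controlled by the regularity of $\rho^*$ itself, with no Lipschitz assumption on $p^*$.

### 6.2. Rounds and message length

In the finite model, let $h$ be the least distance between two agents, and put $n=L/h$. For a uniformly labelled polygon made of triangles of the triangular lattice, $n$ is the number of boundary agents. The anchors hold their labels, and each interior agent iterates
$$\mathbf R_i(k+1)=\sum_jw_{ij}\mathbf R_j(k)+\eta_i(k),\qquad|\mathbf R_i(0)|\le1,$$
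where $\eta_i(k)$ is a rounding error.

**Corollary 6.2** ***(Logarithmic identifiers).*** *Under Assumptions 3.1 and 3.2, suppose that $|\eta_i(k)|\le4/n^4$ for all $i$ and $k$. For every $k\ge\frac{n^2}{2}\lceil\log_2(2n^2)\rceil$,*
$$|\mathbf R_i(k)-\Psi(x_i)|\le2/n^2,\qquad|\mathbf R_i(k)-\mathbf R_j(k)|\ge4/n^2\quad(i\ne j).$$
*In particular, $O(n^2\log n)$ rounds with messages of $O(\log n)$ bits give all agents distinct identifiers.*

*Proof.* The diameter of $M$ is at most $L/2$, so $T_i=(L^2/4-|x_i-x_1|^2)/h^2$ lies in $[0,n^2/4]$. At an interior agent, Assumption 3.2 gives
$$\sum_jw_{ij}T_j=T_i-h^{-2}\sum_jw_{ij}|x_j-x_i|^2\le T_i-1 .$$
Let $P$ be the matrix of weights between interior agents. Then $PT\le T-\mathbf 1$, and so $\sum_{k\ge0}P^k\mathbf 1\le n^2/4$ entrywise. Since $P^k\mathbf 1$ is nonincreasing in $k$, we have $P^m\mathbf 1\le1/2$ for $m=\lfloor n^2/2\rfloor$. For $k$ as in the statement,
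$$|\mathbf R_i(k)-\Psi(x_i)|\ \le\ 2\cdot2^{-\lfloor k/m\rfloor}+\frac{n^2}{4}\cdot\frac{4}{n^4}\ \le\ \frac2{n^2}.$$
By (4.1), distinct agents satisfy $|\Psi(x_i)-\Psi(x_j)|\ge8/n^2$, which gives the second inequality. ∎

## 7. Conclusions

We have determined how well harmonic pseudo-localization distinguishes the agents of a simply connected planar swarm with rectifiable boundary. In the worst case, relative distances are squared, and no convex boundary rule avoids this loss. It disappears when the identifiers are compared on the hemisphere. The separation and hemisphere bounds rest only on injectivity and on the fact that true positions obey the averaging rule, so they carry over unchanged to triangulated swarms with linear precision.

We have not determined the exact worst case for $L/8<\delta<L/2$, nor whether the factor $3$ in Theorem 5.3 is optimal in the continuum. Finite swarms on non-planar communication graphs, or with weights that reproduce linear functions only approximately, also remain to be studied.

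## References

[1] G. Alessandrini and V. Nesi, *Quantitative estimates on Jacobians for hybrid inverse problems*, arXiv:1501.03005, 2015.

[2] W. Beckner, *Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality*, Ann. of Math., 138 (1993).

[3] R. L. Bishop, *The intrinsic geometry of a Jordan domain*, Int. Electron. J. Geom., 1 (2008).

[4] E. Carlen and M. Loss, *Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$*, Geom. Funct. Anal., 2 (1992).

[5] P. Creutz, *Majorization by hemispheres and quadratic isoperimetric constants*, arXiv:1810.01340, 2018.

[6] G. Di Battista and F. Frati, *From Tutte to Floater and Gotsman: On the resolution of planar straight-line drawings and morphs*, arXiv:2108.09483, 2021.

[7] T. A. Driscoll and L. N. Trefethen, *Schwarz–Christoffel Mapping*, Cambridge University Press, 2002.

[8] P. Duren, *Harmonic Mappings in the Plane*, Cambridge University Press, 2004.

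[9] P. Eades and P. Garvan, *Drawing stressed planar graphs in three dimensions*, in Graph Drawing (GD '95), Springer, 1996.

[10] M. S. Floater, *One-to-one piecewise linear mappings over triangulations*, Math. Comp., 72 (2003).

[11] M. S. Floater, *Mean value coordinates*, Comput. Aided Geom. Design, 20 (2003).

[12] M. Florincescu, G. Martin and C. Yao, *Modulus of continuity for finite energy homeomorphisms of the circle*, arXiv:2611.00904, 2026.

[13] H. Ishii and P.-L. Lions, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations, 83 (1990).

[14] L. V. Kovalev, *Optimal extension of Lipschitz embeddings in the plane*, arXiv:1808.04830, 2018.

[15] V. Krishnan and S. Martínez, *Distributed control for spatial self-organization of multi-agent swarms*, arXiv:1705.03109, 2017.

[16] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

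[17] T. Radó, *On the Problem of Plateau*, Springer, 1933.

[18] A. Rao, S. Ratnasamy, C. Papadimitriou, S. Shenker and I. Stoica, *Geographic routing without location information*, in Proc. ACM MobiCom, 2003.

[19] W. T. Tutte, *How to draw a graph*, Proc. London Math. Soc., 13 (1963).

[20] D. Zhong and D. Kalaj, *Sharp mean-width and Jacobian bounds for Euclidean and hyperbolic harmonic maps*, arXiv:2609.09316, 2026.
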